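# An Exponential Lower Bound for High Breakdown Regression with Convex Attractors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Many robust regression estimators compute $K$ trial fits, called attractors, and keep one. Suppose each attractor minimizes a sum of convex functions of single residuals, where the functions may depend in any way on the design but not on the responses. This paper considers random designs with a large number $p$ of independent subgaussian predictors with bounded densities. For the breakdown value to exceed $\gamma_*\approx0.239$ by a fixed amount, $K$ must be exponential in $p$, whatever the sample size $n$ and the selection rule. For normal predictors with $n/p\to\infty$, both the constant and the exponential order are sharp against outliers in the response. On some clustered designs, polynomially many attractors withstand any fixed fraction of such outliers below $1/2$.

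KEY WORDS: Attractor; Breakdown Value; $L_1$ Regression; M-Estimator; Outliers.

## 1. INTRODUCTION

A basic question in robust regression is whether a short list of easily computed fits can always contain one that the outliers have not ruined. The `hbreg` estimator of Olive and Hawkins (2011) attains high breakdown with a list of three. The member responsible for the breakdown value starts from the cases whose responses are nearest the median response, and it is not regression equivariant. Could it be replaced by a moderate number of ordinary convex fits, with subsets, weights and losses tailored to the predictors? This paper shows that, for standard random designs with many predictors, exponentially many would be needed.

Write the regression model as $Y=X\beta+e$, where $X$ is $n\times p$ with rows $x_i^T$. A *convex attractor* is a minimizer over $b$ of
$$\sum_{i=1}^n\rho_i(Y_i-x_i^Tb).$$
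Here the $\rho_i:\mathbb R\to\mathbb R$ are convex, and the set of minimizers is required to be nonempty and bounded. The $\rho_i$ may differ from case to case, may be asymmetric or zero, and may depend arbitrarily on $X$. They may not depend on $Y$.

Examples include least squares (OLS), weighted $L_1$ fits, regression quantiles, and Mallows and Schweppe estimators with monotone scores and a fixed scale. Elemental fits and the attractors of the MBA estimator (Olive 2005) are also included. Concentration steps are not, since they choose cases using the responses.

A list of attractors *withstands $d$ outliers* if, for every $Y$, there is an $M$ such that after any change of at most $d$ responses, some attractor has all of its minimizers in the ball $\|b\|\le M$. Let $B_K(X)$ be the largest fraction $d/n$ withstood by a list of at most $K$ convex attractors. With $\phi$ and $\Phi$ the standard normal density and distribution function, put
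$$t_*=\sqrt{2\log 2},\qquad \gamma_*=2\Phi(-t_*)\approx0.239.$$

The lower bound uses the following assumption.

**(D)** The rows are iid, with $x_i=z_i$ or $x_i^T=(1,z_i^T)$. The coordinates of $z_i$ are independent with mean 0 and variance 1. Their subgaussian norms and their densities are bounded by a constant $L$.

A nonsingular linear change of the predictors only reparametrizes the attractors. Hence the results also cover normal predictors with any nonsingular covariance matrix, and with any mean if the model has a constant.

Theorem 1 shows that under (D), for each $\gamma>\gamma_*$ and large $p$, a fraction $\gamma$ of outliers can break $e^{cp}$ convex attractors simultaneously. This holds for all $n\ge p$. Theorem 2 gives a converse. Together they show that for standard normal predictors, with $p\to\infty$ and $n/p\to\infty$,
$$B_K(X)\to\gamma_*\ \text{in probability}\quad\text{if and only if}\quad \log K=o(p).$$
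In this setting no subexponential list does asymptotically better than the single unweighted $L_1$ fit.

The closest earlier results concern either one convex fit or many elemental fits. He, Jurečková, Koenker and Portnoy (1990), Ellis and Morgenthaler (1992) and Mizera and Müller (1999) study the breakdown of $L_1$ and M-estimators at a fixed design. Dwork, McSherry and Talwar (2007) prove that $\gamma_*$ is the threshold for the unweighted $L_1$ fit at a normal design. The constant is theirs, and contaminating the cases with large projections in one direction is the usual attack in this literature. Giloni, Simonoff and Sengupta (2006) use design dependent weights to improve the $L_1$ breakdown value. Compton and Schramm (2026) prove a barrier, in a planted regression model, for one convex loss chosen independently of the sample.

For $K$ elemental starts, Hawkins and Olive (2002) and Olive and Hawkins (2011, Section 2) give the breakdown bound $K/n$, which is uninformative once $K\ge n/2$. An elemental fit is broken by one outlier. A general convex attractor can absorb a positive fraction of outliers, and different attractors can emphasize different parts of the design, so a different argument is needed.

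Section 2 develops three lemmas. Section 3 proves the lower bound. Section 4 shows that it is sharp and that general position cannot replace (D).

## 2. THEORY FOR CONVEX ATTRACTORS

Assume that no row is zero, and let $a_i=x_i/\|x_i\|$. For a given attractor, let $l_i\le h_i$ be $\|x_i\|$ times the limiting slopes of $\rho_i$ at $-\infty$ and $+\infty$. Call $w_i=h_i-l_i\in[0,\infty]$ the *range* of case $i$. The rows with positive range span $\mathbb R^p$. Otherwise the objective would be affine along some direction, and its set of minimizers would be empty or unbounded.

A *sign pattern* $s\in\{-1,0,1\}^n$ records which responses are moved down, left alone, or moved up. The attractor *balances* $s$ if there is a $\psi\in\mathbb R^n$ with
$$\sum_i\psi_ia_i=0,\qquad l_i\le\psi_i\le h_i,\qquad \psi_i=h_i\ \text{ if } s_i=1,\qquad \psi_i=l_i\ \text{ if } s_i=-1. \tag{1}$$
In particular, every endpoint that $s$ calls for must be finite.

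**Lemma 1.** Suppose that no attractor on a finite list balances $s$. For every $Y$ and $M$, the responses with $s_i\ne0$ can be changed so that no attractor has a minimizer with $\|b\|\le M$.

**Proof.** Number these cases $1,\dots,d$ and replace $Y_i$ by $s_iM_i$, where $M_i\ge0$. Fix an attractor. At a minimizer $b$ we have $\sum\psi_ia_i=0$, where $\psi_i/\|x_i\|$ is a subgradient of $\rho_i$ at the $i$th residual.

First suppose that all endpoints called for by $s$ are finite. If minimizers with $\|b\|\le M$ existed along a sequence with $\min_iM_i\to\infty$, the vectors $\psi$ would be bounded. A limit point would satisfy (1), a contradiction.

Otherwise let $j$ be the last case that calls for an infinite endpoint, and fix $M_1,\dots,M_{j-1}$. For $\|b\|\le M$, every $\psi_i$ with $i\ne j$ is bounded uniformly in $M_j,\dots,M_d$. Since $|\psi_j|\to\infty$ uniformly as $M_j\to\infty$, the equation fails for large $M_j$.

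In both cases it suffices to take $M_1$ large, then $M_2$ large given $M_1$, and so on. This can be done for finitely many attractors at once. □

The sign patterns will be generated from $Z_i=a_i^Tu$, where $u\sim N_p(0,I)$. The next lemma shows that any set of $u$ that is not too small carries a distribution under which the $Z_i$ are mostly constant or nearly normal. Conditioning on a maximal overrepresented set is a device from combinatorics and communication complexity; see Göös et al. (2016) and Alweiss et al. (2021).

For a set $S$ of cases, let $\mathrm{vol}(S)$ be the square root of the Gram determinant of $(a_i)_{i\in S}$, with $\mathrm{vol}(\emptyset)=1$. Let $\sigma_i(S)$ be the distance from $a_i$ to the span of these rows. For $i\notin S$ we have $\mathrm{vol}(S\cup\{i\})=\sigma_i(S)\,\mathrm{vol}(S)$. Call a random variable *$\lambda$-regular* if it has a density bounded by $e^\lambda\phi(\cdot-\theta)$ for some $\theta$.

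**Lemma 2.** Let $\lambda>0$ and $1\le k\le n$, and let $A$ be a Borel set with $P(u\in A)>e^{-\lambda k/2}$.

i) There are a probability measure $\nu$ on $A$ and a set $S$ with $|S|<k$ such that, under $\nu$, $Z_i$ is constant for $i\in S$ and is $\lambda$-regular whenever $\sigma_i(S)\ge e^{-\lambda/2}$.

ii) If every set of $k$ cases has volume at least $e^{-\lambda k/2}$, then $\nu$ and $S$ can be chosen so that $Z_i$ is $\lambda$-regular for all $i\notin S$.

**Proof.** We use the usual normal conditional distributions, which are defined for every value of the conditioning vector. Call $(S,z)$ *heavy* if $|S|\le k$, $\mathrm{vol}(S)>0$ and
$$P(A\mid Z_S=z)\ge e^{\lambda|S|}\,\mathrm{vol}(S)\,P(A).$$
The empty set is heavy. For i), take a heavy pair with $|S|$ largest subject to $\mathrm{vol}(S)\ge e^{-\lambda|S|/2}$. For ii), take a heavy pair with $|S|$ largest. In either case $|S|<k$, since otherwise the right side would exceed 1.

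Let $\nu$ be the law of $u$ given $Z_S=z$ and $u\in A$. Take a case $i$ for which regularity is claimed, and put $\sigma=\sigma_i(S)\in(0,1]$. By maximality, no extension of $(S,z)$ to $S\cup\{i\}$ is heavy. Hence for every $y$,
$$P(A\mid Z_S=z,\,Z_i=y)\le e^\lambda\sigma\,P(A\mid Z_S=z).$$
Given $Z_S=z$ alone, $Z_i$ is $N(\theta,\sigma^2)$ for some $\theta$. By Bayes' formula, its density under $\nu$ is at most $e^\lambda\phi((y-\theta)/\sigma)\le e^\lambda\phi(y-\theta)$. □

The constant $t_*$ enters through the following inequality, which holds whatever the mean of the variable.

**Lemma 3.** Fix $0<t<t_*$. Let $V$ have finite mean $\mu$, and let $-\infty\le l<h\le\infty$. Let $\psi$ be a bounded random variable in $[l,h]$ that equals $h$ when $V>t$ and equals $l$ when $V<-t$. Then $\mathrm{Cov}(\psi,V)\ge-t(h-l)$. There is a $\lambda_0(t)>0$ such that, if $V$ is $\lambda$-regular with $\lambda\le\lambda_0(t)$,
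$$\mathrm{Cov}(\psi,V)\ge\begin{cases}E(h-\psi),&\mu>t+1,\\ E(\psi-l),&\mu<-t-1,\\ \lambda(h-l),&|\mu|\le t+1.\end{cases}$$

**Proof.** Put $W=V-\mu$. If $\mu>t$, then $h$ is finite, and $\psi<h$ forces $W\le t-\mu$. Thus
$$\mathrm{Cov}(\psi,V)=E[(\psi-h)W]\ge(\mu-t)E(h-\psi).$$
The case $\mu<-t$ is symmetric.

When both endpoints are finite, write $\psi=(h+l)/2+y(h-l)/2$ with $|y|\le1$. Then $\mathrm{Cov}(\psi,V)=(h-l)E(yW)/2$. If $|\mu|\le t$, then $yW\ge-2t$. This proves the first assertion.

It remains to treat a regular $V$ with $|\mu|\le t+1$. Its density $f$ satisfies $\int|f-\phi(\cdot-\theta)|\le2(e^\lambda-1)$. If $\lambda\le\log2$, it also satisfies $|f-\phi(\cdot-\theta)|\le\phi(\cdot-\theta)$. Therefore, uniformly in $f$ as $\lambda\to0$, we have $\mu-\theta\to0$ and
$$\int(1+|v-\mu|)\,|f(v)-\phi(v-\mu)|\,dv\to0. \tag{2}$$
For small $\lambda$, both $V>t$ and $V<-t$ then have positive probability, so both endpoints are finite.

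Now $yW\ge H(V)$, where $H(v)=(v-\mu)\,\mathrm{sign}(v)$ for $|v|>t$ and $H(v)=-|v-\mu|$ for $|v|\le t$. Direct integration gives
$$\int H(v)\phi(v-\mu)\,dv=\begin{cases}2\phi(t+|\mu|),&|\mu|\ge t,\\ 2\{\phi(t-\mu)+\phi(t+\mu)-\phi(0)\},&|\mu|\le t.\end{cases}$$
Since $2\phi(t_*)=\phi(0)$, for $|\mu|\le t$ we have
$$\phi(t-\mu)+\phi(t+\mu)>\phi(t_*-\mu)+\phi(t_*+\mu)=\phi(0)e^{-\mu^2/2}\cosh(t_*\mu)\ge\phi(0).$$
The last step holds because $\log\cosh(t_*\mu)-\mu^2/2$ is concave in $\mu^2$, equals 0 at $\mu=0$, and equals $\log(17/16)$ at $\mu=t_*$.

The integral is thus positive and continuous on $|\mu|\le t+1$. By (2), $EH(V)\ge2\lambda$ for all sufficiently small $\lambda$. □

## 3. THE NUMBER OF ATTRACTORS NEEDED FOR HIGH BREAKDOWN

The proof needs one geometric fact about the design. Its form depends on whether $n$ is exponentially large in $p$.

**Lemma 4.** Assume (D), fix $0<\lambda\le1/2$, and let $k=\lfloor\lambda p/20\rfloor$. There is an $\eta=\eta(\lambda,L)>0$ such that, for large $p$ and all $n\ge p$, the following holds with probability at least $1-1/n$.

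i) If $n\le e^{\eta p}$, every set of $k$ cases has volume at least $e^{-\lambda k/2}$.

ii) If $n>e^{\eta p}$, then for every $S$ with $|S|<k$, at most $q=ne^{-\eta p/2}$ cases have $\sigma_i(S)<e^{-\lambda/2}$.

**Proof.** Let $\Pi$ be an orthogonal projection of rank $r$. Rudelson and Vershynin (2013, 2015) show that for $z$ as in (D) and all $y>0$,
$$P\big(\big|\|\Pi z\|-\sqrt r\big|>y\big)\le2e^{-c_1y^2},\qquad P(\|\Pi z\|\le y\sqrt r)\le(C_1y)^r,$$
with constants depending only on $L$.

Let $R$ be $\sqrt p$ divided by the distance from $z$ to a fixed subspace of dimension less than $k$. For large $p$ these bounds give
$$P(\|x\|>e^{\lambda/8}\sqrt p)\le2e^{-c_2\lambda^2p},\qquad P(R>e^{\lambda/8})\le2e^{-c_2\lambda^2p}. \tag{3}$$
They also give $P(R>y)\le(C_2/y)^{p/2}$ for $y\ge C_2$, so $ER^\alpha\le2C_2^\alpha$ for $0<\alpha\le p/4$. Take $\alpha=c_3\lambda^2p$ with $c_3$ small. By the Cauchy–Schwarz inequality,
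$$ER^\alpha\le e^{\lambda\alpha/8}+2C_2^\alpha e^{-c_2\lambda^2p/2}\le e^{\lambda\alpha/4}.$$
Note also that adding a constant coordinate cannot decrease the distance from a row to the span of other rows.

i) List the cases of a $k$-set in order, and let $R_j$ be the ratio for the $j$th case relative to its predecessors. Successive conditioning and Markov's inequality give
$$P\Big(\prod_jR_j>e^{3\lambda k/8}\Big)\le e^{-\lambda\alpha k/8}.$$
Outside this event the volume is at least $e^{-\lambda k/2}$, provided all $\|x_i\|\le e^{\lambda/8}\sqrt p$. The total failure probability is at most $n^ke^{-\lambda\alpha k/8}+2ne^{-c_2\lambda^2p}$, which is below $1/n$ if $\eta$ is small.

ii) Condition on the rows in $S$. By (3), for small $\eta$, the other cases independently have $\sigma_i(S)<e^{-\lambda/2}$ with probability at most $e^{-\eta p}$. The chance that at least $q/2$ do so is at most $(2e\cdot e^{-\eta p/2})^{q/2}\le e^{-q/2}$. Here $q\ge\sqrt n$ and $k\le(\log n)/\eta$. For large $p$, therefore, $k\le q/2$ and $n^ke^{-q/2}\le1/n$. □

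**Theorem 1.** For each $\gamma>\gamma_*$ and each $L$, there are $c>0$ and $p_0$ with the following property. If $n\ge p\ge p_0$ and (D) holds, then with probability at least $1-1/n$ the design is such that:

> For every list of $K\le e^{cp}$ convex attractors, every $Y$ and every $M$, one can change at most $\gamma n$ responses so that every minimizer of every attractor has norm greater than $M$.

On this event, any estimator that returns one of the attractors has breakdown value at most $\gamma$.

**Proof.** Assume $\gamma\le1$. Choose $0<t<t_*$ and $0<\lambda\le\min(\lambda_0(t),1/2)$ with $2\Phi(-t)+3\lambda\le\gamma$. Take $k$ and $\eta$ from Lemma 4. Fix a design that satisfies its conclusion and whose nonconstant entries are algebraically independent over $\mathbb Q$. The latter holds almost surely, because the entries have a joint density. Throughout, $p$ is large and $c$ is small.

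We construct a random sign pattern. Some cases are *marked* and given signs $\pm1$, independently of $u\sim N_p(0,I)$. An unmarked case gets $s_i=\mathrm{sign}(Z_i)$ if $|Z_i|>t$, and $s_i=0$ otherwise.

The expected number of marked cases will be at most $2\lambda n$, so the expected number of nonzero signs is at most $(\gamma-\lambda)n$. By Markov's inequality, with probability at least $\lambda$ there are at most $\gamma n$ of them. By Lemma 1, it suffices to show that
$$P(\text{a given attractor on the list balances } s)<\lambda/K. \tag{4}$$

For fixed marks, the set of $u$ for which the attractor balances $s$ is a finite union of polyhedral cells. On this set choose $\psi$ in (1) as a function of $s$, so that it takes finitely many values. Let $\nu$ be any distribution on this set with a finite mean. Multiplying the equation in (1) by $u-E_\nu u$ and taking expectations gives
$$\sum_i\mathrm{Cov}_\nu(\psi_i,Z_i)=0. \tag{5}$$
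Marked cases and cases of range zero contribute nothing to (5), because their $\psi_i$ are constant.

*Case 1: $n\le e^{\eta p}$.* Mark each case independently with probability $\lambda$, and give the marked cases independent fair signs.

Fix an attractor, and let $I=\{i:w_i>0\}$ and $N=|I|\ge p$. For $i\in I$, write $\psi_i$ as an increasing affine function of a variable $y_i$, so that a finite $h_i$ corresponds to $y_i=1$ and a finite $l_i$ to $y_i=-1$. The equation in (1) becomes
$$\sum_{i\in I}y_i\alpha_ix_i=g$$
for fixed numbers $\alpha_i>0$ and a fixed vector $g$. Call a solution $y\in\mathbb R^I$ *rigid* if $|y_i|=1$ for all but at most $p/2$ indices. We first show that the marks rarely agree with a rigid solution.

Suppose there are $r$ linearly independent rigid solutions. Their equations express $r$ of the vectors $\alpha_ix_i$ rationally in terms of the other $N-r$, the vector $g$, and at most $rp/2$ entries different from $\pm1$. After adjoining the $\alpha_i$, we obtain a field over $\mathbb Q$ that contains all entries of $x_i$ for $i\in I$. Comparing the number of generators with the transcendence degree gives
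$$N(p-1)\le(N-r)p+p+rp/2+N.$$
Hence $r\le6N/p$.

For $y$ in a space of dimension $r$, the sets $\{i:y_i>0\}$ have VC dimension at most $r$. By Sauer's lemma, the rigid solutions produce at most $p^{6N/p}$ such sets. For each set, each case in $I$ independently receives a conflicting mark with probability $\lambda/2$. So the probability that some rigid solution agrees with all marks in $I$ is at most
$$p^{6N/p}(1-\lambda/2)^N\le e^{-\lambda p/4}.$$

Now fix marks with which no rigid solution agrees, and let $A$ be the set of balanced $u$. Suppose $P(A)>e^{-\lambda k/2}$, and take $\nu$ and $S$ from Lemma 2 ii). The terms of (5) with $i\in S$ vanish. The terms for unmarked $i\in I\setminus S$ are nonnegative by Lemma 3, so they vanish too.

By Lemma 3 again, each such $\psi_i$ equals a finite endpoint $\nu$-almost surely. Since $|S|<k\le p/2$, this produces a rigid solution that agrees with the marks, a contradiction. The probability in (4) is therefore at most $e^{-\lambda p/4}+e^{-\lambda k/2}$, which is below $\lambda/K$ for small $c$.

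*Case 2: $n>e^{\eta p}$.* Put
$$G=\lceil2K/\lambda\rceil,\qquad m=\lfloor\lambda n/(pKG)\rfloor.$$
If $c\le\eta/5$, then $Kp\le\lambda n$ and $\lambda m/\sqrt p>4q$, with $q$ as in Lemma 4.

First, for each attractor, mark $p$ linearly independent rows of positive range. Give all of these cases independent fair signs.

Then go through the attractors in turn. For each one, mark the $pGm$ cases of largest range among those not yet marked. Every unit vector has a coordinate of size at least $p^{-1/2}$, so $Gm$ of these cases share an index $j$ with $|a_{ij}|\ge p^{-1/2}$. Divide them into $G$ groups of size $m$, and independently draw $\tau$ uniformly from $\{1,\dots,G\}$. Put $s_i=\mathrm{sign}(a_{ij})$ in the first $\tau$ groups and $s_i=-\mathrm{sign}(a_{ij})$ in the other groups. Give the rest of the $pGm$ cases the sign $+1$. In all, at most $2\lambda n$ cases are marked.

Fix an attractor, and let $w$ be the smallest range among its $pGm$ cases. Every unmarked case has range at most $w$. If $w=0$, the marks determine $\psi$. Given all other signs, at most one choice of signs on the attractor's $p$ independent rows satisfies (1). The probability in (4) is then at most $2^{-p}$.

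Suppose $w>0$. Condition on all of the marking randomness except this attractor's $\tau$, and let $A_\tau$ be the set of balanced $u$. We claim that
$$P(A_\tau\cap A_{\tau'})\le e^{-\lambda k/2}\qquad\text{for }\tau<\tau'. \tag{6}$$
If not, apply Lemma 2 i) to the intersection, and let $\psi$ and $\psi'$ be the balancing vectors for $\tau$ and $\tau'$.

At least $m$ marked cases change sign between $\tau$ and $\tau'$. Both endpoints are met for these cases, so $w<\infty$, and each has $(\psi_i'-\psi_i)a_{ij}\ge w/\sqrt p$. The other marked cases have $\psi_i'=\psi_i$. Subtracting the $j$th coordinates of the two equations (1) gives
$$\sum_{i\ \mathrm{unmarked}}|\psi_i-\psi_i'|\ge wm/\sqrt p.$$

For an unmarked case with $Z_i$ regular, each alternative of Lemma 3 gives
$$\mathrm{Cov}_\nu(\psi_i+\psi_i',Z_i)\ge\lambda E_\nu|\psi_i-\psi_i'|.$$
By Lemma 4 ii), there are at most $q$ other unmarked cases. Each has $|\psi_i-\psi_i'|\le w$ and $\mathrm{Cov}_\nu(\psi_i+\psi_i',Z_i)\ge-2tw$. Adding (5) for $\psi$ and $\psi'$ yields
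$$0\ge\lambda(wm/\sqrt p-wq)-2twq\ge w(\lambda m/\sqrt p-4q)>0.$$
This contradiction proves (6).

Finally, $\sum_\tau1_{A_\tau}\le1+\sum_{\tau<\tau'}1_{A_\tau\cap A_{\tau'}}$. So the probability in (4) is at most $1/G+Ge^{-\lambda k/2}$, which is below $\lambda/K$ for small $c$. □

Theorem 1 includes the classical regime in which $p\ge p_0$ is fixed and $n\to\infty$. Since only responses are changed, its bound also applies when whole cases may be replaced.

## 4. LISTS THAT REACH OR PASS THE THRESHOLD

Both constructions in this section use weighted $L_1$ fits and a standard sufficient condition. Let $T$ be the set of contaminated cases and let $\omega_i\ge0$ be the weights. Suppose that
$$\sum_{i\in T}\omega_i|x_i^Tv|<\frac12\sum_{i=1}^n\omega_i|x_i^Tv|\qquad\text{for all }v\ne0. \tag{7}$$
By the triangle inequality, the objective at $b$ exceeds its value at 0 by at least $c'\|b\|-2\sum_{i\notin T}\omega_i|Y_i|$, for some $c'>0$. So the minimizers stay bounded however the responses in $T$ are changed.

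A list that withstands $d\le(n-p)/2$ outliers at a design in general position also gives an estimator that does. Select the attractor with the smallest LMS, LTS or LTA criterion, using coverage $\lfloor n/2\rfloor+\lfloor(p+1)/2\rfloor$. As in Olive and Hawkins (2011), the selected criterion value is bounded. This bounds the residuals of $p$ clean cases, and hence the fit.

We will use a uniform law of large numbers for standard normal predictors, with or without a constant. As $n/p\to\infty$, $\|X\|_{\mathrm{op}}^2/n\to1$ in probability. For a bounded Lipschitz $F$ and a Lipschitz $H$, the sample mean of $F(x^T\theta)H(x^Tv)$ differs from its expectation by $o_P(1)$, uniformly over bounded $\theta$ and $v$. To see this, apply the subgaussian tail bound on a net of size $e^{O(p)}$. The operator norm bound and the Cauchy–Schwarz inequality extend the result off the net.

Part i) below is due to Dwork, McSherry and Talwar (2007) when there is no constant.

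**Theorem 2.** Suppose (D) holds with standard normal $z_i$, and that $p\to\infty$ and $n/p\to\infty$.

i) For every $\delta>0$, $P(B_1(X)\ge\gamma_*-\delta)\to1$.

ii) For every $\kappa>0$ there is a $\delta>0$ such that $P(B_K(X)\ge\gamma_*+\delta)\to1$ for $K=\lfloor e^{\kappa p}\rfloor$.

Consequently $B_K(X)\to\gamma_*$ in probability if and only if $\log K=o(p)$.

**Proof.** Let $Z$ be standard normal. The definition of $t_*$ gives $t_*\gamma_*+E(|Z|-t_*)_+=E|Z|/2$. On the compact set of $(\mu,\sigma)$ with $\sigma\ge0$ and $E|\mu+\sigma Z|=E|Z|$, define
$$\Delta(\mu,\sigma)=E(|Z|-t_*)_+-E(|\mu+\sigma Z|-t_*)_+.$$

We claim that $\Delta>0$ except at $(0,1)$. This is clear for $\sigma=0$, since $E|Z|<t_*$. For $\mu\ne0$ and $\sigma>0$, the log ratio of the densities of $|\mu+\sigma Z|$ and $|Z|$ at $y$ is strictly concave in $y^2$. The masses and means agree, so the difference of the densities has exactly two sign changes, with signs $-,+,-$. Integrating it against $(y-t_*)_+$ minus the chord through the two crossing points proves the claim.

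Consider the weight functions $\omega\equiv1$ and $\omega_\theta(x)=\sqrt2\exp\{-(z^T\theta)^2/2\}$, for unit vectors $\theta$. Weighting by $\omega_\theta$ changes the law of $z$ to $N(0,I-\theta\theta^T/2)$. Scale $v$ so that $x^Tv$ has weighted law $N(\mu,\sigma^2)$ with $E|\mu+\sigma Z|=E|Z|$. Such $v$ have uniformly bounded norm.

Put $\omega_i=\omega(x_i)$ and $\gamma_\omega=n^{-1}\sum_{i\in T}\omega_i$. The identity $|y|=t_*+(|y|-t_*)_+-(t_*-|y|)_+$ and the uniform law give
$$\frac1n\sum_{i\in T}\omega_i|x_i^Tv|-\frac1{2n}\sum_i\omega_i|x_i^Tv|\le t_*(\gamma_\omega-\gamma_*)-\Delta(\mu,\sigma)-\frac1n\sum_{i\in T}\omega_i(t_*-|x_i^Tv|)_++o_P(1), \tag{8}$$
uniformly in $T$, $v$ and $\omega$. So (7) holds whenever $\gamma_\omega$ is below $\gamma_*$ by a fixed amount. Taking $\omega\equiv1$ proves i).

For ii), divide the coordinates of $z$ into $J=\lceil2/\kappa\rceil$ nearly equal blocks. In each block take a $1/2$-net of the unit sphere with at most $5^{\lceil p/J\rceil}$ points. The list consists of the unweighted $L_1$ fit and the fits with weights $\omega_\theta$, for $\theta$ in these nets. Its size is at most $e^{\kappa p}$ for large $p$. For every slope vector $v'$, some net point has $(\theta^Tv')^2\ge\|v'\|^2/(2J)$.

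Let $|T|\le(\gamma_*+\delta)n$, and suppose that (7) fails for the unweighted fit in a direction $v$, scaled as above. With probability tending to one, (8) implies for all such $T$ and $v$ that
$$\Delta(\mu,\sigma)\le2\delta,\qquad \frac1n\sum_{i\in T}(t_*-|x_i^Tv|)_+\le2\delta.$$
The first bound forces $(\mu,\sigma)\to(0,1)$ as $\delta\to0$. By the second, all but $2\sqrt\delta\,n$ cases of $T$ have $|x_i^Tv|\ge t_*-\sqrt\delta$.

Choose a net point $\theta$ for the slope part of $v$. Under $\omega_\theta$, the variable $x^Tv$ has mean $\mu$ and variance $\tilde\sigma^2\le\sigma^2\{1-1/(4J)\}$. Apply the uniform law to a Lipschitz function lying between the indicators of $|y|\ge t_*-\sqrt\delta$ and $|y|\ge t_*-2\sqrt\delta$. Since $\omega_\theta\le\sqrt2$,
$$\gamma_{\omega_\theta}\le P(|\mu+\tilde\sigma Z|\ge t_*-2\sqrt\delta)+3\sqrt\delta+o_P(1).$$
As $\delta\to0$, the upper limit of the first two terms is at most $2\Phi(-t_*/\sqrt{1-1/(4J)})<\gamma_*$. For small $\delta$, therefore, (7) holds for $\omega_\theta$. Decreasing $\delta$ to allow for rounding proves ii).

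The last assertion follows from Theorem 1, i), and ii) applied along subsequences. □

Exponentially many elemental fits reach every fraction below $1/2$, by a familiar covering argument (compare Rousseeuw 1993). If $n\ge4p$, a random set of $p$ cases avoids a given set of at most $n/2$ cases with probability at least $4^{-p}$. A union bound over the fewer than $2^n$ such sets shows that some list of $n4^p$ elemental sets suffices. Thus under (D), with $n\ge4p$ and $\log n=O(p)$, the shortest list that withstands a fixed fraction $\gamma\in(\gamma_*,1/2)$ has size $e^{\Theta(p)}$ with probability tending to one.

Olive and Hawkins (2011) assume only general position for their breakdown results. The next theorem shows that this assumption would not suffice for Theorem 1.

**Theorem 3.** There is an absolute constant $C$ such that, for every $p\ge2$ and $0<\epsilon<1/2$, some design with a constant, in general position and with $n\le(Cp)^{3/\epsilon^2}$, has the following property. A list of at most $n$ unweighted $L_1$ fits to fixed subsets withstands $\lfloor(1/2-\epsilon)n\rfloor$ outliers.

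**Proof.** Every normal variable $V$ has $EV^4\le3(EV^2)^2$, so Hölder's inequality gives $E|V|\ge(EV^2/3)^{1/2}$. Take $m=Cp$ with $C$ a large integer. By the uniform law, there is a matrix $F$ of rank $p$, with rows $(1,f_j^T)$ for $j=1,\dots,m$, such that
$$\|Fv\|_1\ge\tfrac12\sqrt m\,\|Fv\|_2\qquad\text{for all }v.$$

Let $D=\lfloor2/\epsilon^2\rfloor+1$. Index $n=m^D$ cases by words $(j_1,\dots,j_D)$, with predictors $z=\sum_{d=1}^D\zeta^df_{j_d}$ for a small $\zeta>0$. A *node* is the set of cases with a given prefix. Fit $L_1$ to each node whose prefix has length less than $D$. There are at most $n$ such nodes, and each has $m$ children. After an affine change of the predictors within a node, the rows in its $j$th child tend to $(1,f_j^T)$ as $\zeta\to0$.

Let $|T|\le(1/2-\epsilon)n$. For a node, let $\pi$ be its contaminated fraction, let $\pi_j$ be the fractions in its children, and put $U=m^{-1}\sum_j(\pi_j-\pi)^2$. Averaging $(\pi_j-\pi_{\min})(1-\pi_j)\ge0$ over $j$ gives $U\le\pi-\pi_{\min}$.

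Start at the root and, as long as $U\ge\epsilon^2/4$, move to the least contaminated child. Each move lowers $\pi$ by at least $\epsilon^2/4$, so there are fewer than $D$ moves. We reach a node on the list with $\pi\le1/2-\epsilon$ and $U<\epsilon^2/4$. At this node, for $v\ne0$,
$$\sum_j(2\pi_j-1)|(Fv)_j|\le-2\epsilon\|Fv\|_1+2\sqrt{mU}\,\|Fv\|_2\le(4\sqrt U-2\epsilon)\|Fv\|_1<0.$$

This is (7) for the limiting rows of the node. The inequality is strict on the unit sphere, and there are finitely many sets $T$ and nodes. It therefore persists for small $\zeta$, and after a small perturbation that puts the design in general position. □

## 5. CONCLUDING REMARKS

The `hbreg` technique combines an efficient fit with a resistant one. Theorem 1 limits what the resistant one can be. For designs satisfying (D) with large $p$, it cannot be replaced by subexponentially many convex fits specified from the predictors, however much computation goes into choosing them. No complexity assumption is involved. Equivalently, a high breakdown method that chooses its convex losses after seeing the responses must have exponentially many choices available at a single design.

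The results do not bound the performance of concentration algorithms, of fits with a scale estimated from the responses, or of losses that couple several residuals. Theorems 2 and 3 concern outliers in the response only. The exact exponential growth rate of the shortest list, as a function of $\gamma\in(\gamma_*,1/2)$, remains open.
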